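# The Price of Projection in Multivariate Microaggregation

Claude

*Autonomous unpublished manuscript*

**Abstract** - Hansen and Mukherjee solved univariate microaggregation with a shortest-path algorithm and proposed applying it to multivariate records projected onto a single axis. We determine how well this can work. Let there be $n$ records with at least two attributes, let $k\ge2$ be the minimum group size, and put $m=\lfloor n/k\rfloor$. Even with the best axis for each data set, the worst-case ratio of the resulting sum of squared errors to the optimum is $\Theta(m^3\min(k,m))$. If the arcs carry multivariate errors instead of projected errors, it is $\Theta(m^3)$. The lower bounds use two attributes. The upper bounds hold in every dimension, with constant probability, for a random axis. We also give a sharp angle condition under which a list of multivariate records has a contiguous optimal partition.

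**Index Terms** - Microaggregation, single-axis projection, information loss, shortest paths, lower bounds, clustering.

## 1. INTRODUCTION

Microaggregation protects a data file by dividing its records into groups of at least $k$ and publishing the group means. Information loss is measured by the sum of squared errors (SSE). For one attribute, Hansen and Mukherjee [1] showed that sorting followed by a shortest-path computation minimizes this loss. Stamm and Schaub [2] reduced the time after sorting to $O(n)$. For several attributes the problem is NP-hard [3]. Hansen and Mukherjee close by suggesting that multivariate records be projected onto one axis, a practice also studied in [4]. They give no guarantee for this use of their algorithm.

The closest guarantee we know concerns clustering into $K$ groups without size constraints. Charikar et al. [5] proved that solving that problem on a random axis loses a factor $O(K^4)$ with constant probability. This leaves room for hope that a well-chosen axis, or better arc lengths, would make the loss small.

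We settle both questions for microaggregation, up to absolute constants. With $m=\lfloor n/k\rfloor$, we construct planar data on which every axis loses a factor $\Omega(m^3\min(k,m))$. Better arc lengths can remove the factor $\min(k,m)$, and nothing more. We prove matching upper bounds for a random axis. The same arguments show that the exponent 4 in [5] is tight, and that it falls to 3 when the cuts are chosen by their multivariate cost.

Section 2 defines the two algorithms and collects the facts we use. Section 3 gives the examples, and Section 4 the upper bounds. Section 5 identifies data for which sorting loses nothing. Section 6 concludes.

## 2. THE PROBLEM AND PRIOR RESULTS

Let $X$ consist of $n$ records in $\mathbb R^d$, with repetitions allowed. Let $k\ge2$, $n\ge2k$ and $m=\lfloor n/k\rfloor$. A group $G$ with mean $\mu_G$ has error

$$\mathrm{SSE}(G)=\sum_{x\in G}|x-\mu_G|^2=\frac1{|G|}\sum_{\{x,x'\}\subseteq G}|x-x'|^2. \tag{1}$$

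The SSE of a partition is the sum over its groups. Let OPT be the least SSE of a partition whose groups all have at least $k$ records.

An *axis* is a vector $u$ whose *scores* $u\cdot x$ are not all equal. We write $\mathrm{SSE}_u$ for the error of the scores. We build on the following results.

**Result 1** [4]. Splitting a group never increases its SSE. Hence some optimal partition has all group sizes between $k$ and $2k-1$.

**Result 2** [1]. For univariate data, Algorithm MA below returns an optimal partition.

**Algorithms: MA and MHM**

Input: Records $X$, an integer $k$ and an axis $u$.

Output: A partition into groups of at least $k$ records.

Procedure:

1. Sort the records by score.
2. On nodes $0,\dots,n$, create an arc $(i,j)$ whenever $k\le j-i<2k$. It represents the group $G$ of records $i+1,\dots,j$.
3. Give the arc length $\mathrm{SSE}_u(G)$ in MA, and length $\mathrm{SSE}(G)$ in MHM.
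4. Return the groups on a shortest path from $0$ to $n$.

The multivariate arc lengths of MHM were introduced by Domingo-Ferrer et al. [6] for arbitrary orderings. By Result 1, MHM finds the best partition into contiguous groups of at least $k$ records, so no other arc lengths can improve on it. We do not consider aggregating each attribute separately, which does not produce a single partition.

For either algorithm, let $\rho(n,k,d)$ be the supremum, over data with $\mathrm{OPT}>0$, of the least ratio $\mathrm{SSE}/\mathrm{OPT}$ obtained with any axis. All our bounds hold however ties are resolved.

We use two elementary facts. A group containing two records at distance $\ell$ has SSE at least $\ell^2/2$. Also, for a fixed partition, subtracting group means is an orthogonal projection. So if the records $x_r$ are replaced by $x'_r$, then

$$\sqrt{\mathrm{SSE}(X)}\le\sqrt{\mathrm{SSE}(X')}+\Big(\sum_r|x_r-x'_r|^2\Big)^{1/2}. \tag{2}$$

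## 3. DATA SETS WITH NO GOOD AXIS

We place a fine and a coarse arithmetic progression on two parallel lines. About $m$ points on each line force a near collision of scores in a whole range of directions, even when the lines are about $m^2$ apart. We then arrange the records so that such a collision is expensive.

### 3.1 Frame Construction

Fix integers $q\ge4$, $s\ge1$ and $w\ge1$, and let $R=wqs/2$. A *frame* has

- *teeth* at the points $(R,\,R-is)$ for $-1\le i\le q+1$, each holding $k$ identical records;
- *anchors* at the points $(0,\,jqs)$ for $0\le j<w$.

The records on the anchor line are specified below. A *mirrored frame* has the two coordinates exchanged. Up to scaling, every planar axis is $(\alpha,1)$ or $(1,\alpha)$ with $|\alpha|\le1$. Frames handle the first case and mirrored frames the second.

**Lemma 1.** For $u=(\alpha,1)$ with $|\alpha|\le1$, some anchor has a score $b$ such that every closed interval of length $s$ meeting $[b-s,b+s]$ contains the score of a tooth.

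*Proof:* Put $\tau=(1+\alpha)R\in[0,wqs]$. The tooth scores run from $\tau-qs-s$ to $\tau+s$ in steps of $s$. The anchor with $j=\min(\lfloor\tau/(qs)\rfloor,w-1)$ has score in $[\tau-qs,\tau]$. ∎

### 3.2 A Lower Bound for Every Contiguous Partition

Take $s=1$ and $w=q$, so that $R=q^2/2$. Put one *lone record* at each anchor and $k-1$ records two units above it. Let $Y$ consist of this frame and its mirror image, translated to be at distance at least $R$ from each other.

The set $Y$ has $(4q+6)k$ records. Grouping each lone record with the records just above it, and making each tooth a group, gives SSE less than $8q$.

**Lemma 2.** Suppose a data set contains $Y$, and its other records are at distance at least $R$ from $Y$. Sort it by a function $f$ satisfying $|f(y)-u\cdot y|<1/4$ on $Y$, where $\|u\|_\infty=1$. Then some lone record is at distance at least $R$ from both of its neighbors in the list.

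*Proof:* By symmetry, take $u=(\alpha,1)$ and consider the unmirrored frame. Let $z$ be the lone record at the anchor from Lemma 1. There are tooth records $t^-$ and $t^+$ with linear scores in $[b-\frac32,b-\frac12]$ and $[b+\frac12,b+\frac32]$. Every other record of this frame on the anchor line has a linear score at least 2 away from $b$.

In the order given by $f$, therefore, $z$ lies between $t^-$ and $t^+$, and none of those other records does. Every remaining record is at distance at least $R$ from $z$. ∎

**Theorem 1.** Let $m\ge23$ and $q=\lfloor(m-7)/4\rfloor$. There are $n$ planar records with $\mathrm{OPT}>0$ such that, for every axis, every contiguous partition into groups of at least $k$ has

$$\mathrm{SSE}\ge\frac{q^3}{64}\,\mathrm{OPT}.$$

*Proof:* Take $Y$ and put the remaining records, of which there are at least $k$, at one distant point. Then $0<\mathrm{OPT}<8q$. The lone record of Lemma 2 shares a group with one of its neighbors, so $\mathrm{SSE}\ge R^2/2=q^4/8$. ∎

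The cubic loss persists for polynomial sorting criteria. Degree two already covers Euclidean or Mahalanobis distance from a reference point.

**Theorem 2.** Let $D\ge1$ and suppose $q=\lfloor((m-1)/D^2-6)/4\rfloor\ge4$. There are $n$ planar records with $\mathrm{OPT}>0$ such that, after sorting by any nonconstant polynomial of degree at most $D$, every contiguous partition into groups of at least $k$ has $\mathrm{SSE}\ge q^3\,\mathrm{OPT}/(64D^2)$.

*Proof:* Place a copy $p+\varepsilon Y$ at every $p\in\{1,\dots,D\}^2$, and put the remaining records at one distant point. Then $0<\mathrm{OPT}<8qD^2\varepsilon^2$ for small $\varepsilon$.

A polynomial of degree less than $D$ that vanishes on this grid is zero. Hence $\max_p\|\nabla f(p)\|_\infty$ is a norm on polynomials of degree at most $D$ modulo constants. Scale $f$ to have norm 1, and let $p$ attain the maximum. By compactness,

$$\big(f(p+\varepsilon y)-f(p)\big)/\varepsilon=\nabla f(p)\cdot y+O(\varepsilon)$$

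uniformly over such $f$ and over $y\in Y$. Thus one sufficiently small $\varepsilon$ makes Lemma 2 applicable, after rescaling, for every $f$. It gives $\mathrm{SSE}\ge\varepsilon^2q^4/8$. ∎

### 3.3 A Larger Lower Bound for Algorithm MA

In Theorem 1 a single record is misplaced. Algorithm MA can be made to misplace $\Omega(k)$ records. We create a shortage of one record, which MA repairs by mixing two locations whose scores are close.

**Theorem 3.** Let $k\ge600$, $m\ge91$, $q=\lfloor(m-19)/18\rfloor$ and $s=\min(q,\lfloor k/16\rfloor)$. There are $n$ planar records with $\mathrm{OPT}>0$ such that, for every axis, the output of MA has

$$\mathrm{SSE}\ge\frac{q^3s}{96}\,\mathrm{OPT}.$$

*Proof:* Let $w=\lfloor q/s\rfloor$, so that $q/2\le ws\le q$. At each anchor put a *probe*, consisting of the sites $(0,jqs+l)$ for $0\le l\le s$. Site $l=0$ holds $k-1$ records and the other sites hold $k$ each. Counting teeth as sites, a frame has at most $3q+3$ sites.

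The data set has seven parts: three frames, three mirrored frames, and one point holding the remaining records, of which there are at least $k$. Translate part $i$ by $Mp_i$, where $p_i=(2^i,4^i)$ and $M$ is large. Merging the first two sites of a probe costs $k(k-1)/(2k-1)<k/2$, and every other site can be a group. Hence $0<\mathrm{OPT}<3wk$.

By symmetry, take $u=(\alpha,1)$ with $|\alpha|\le1$. Let $P$ be the output of MA. By Result 2, $P$ minimizes $\mathrm{SSE}_u$, and so does its restriction to any union of its groups.

*Step 1: Some unmirrored frame is a union of groups of $P$.* The segments $p_ip_j$ have distinct slopes $2^i+2^j$. So there is an $\eta>0$, independent of $u$, such that at most one pair satisfies $|u\cdot(p_i-p_j)|<\eta$. One of the three unmirrored frames is outside that pair. Its scores are separated from all others by $M\eta$ minus a quantity independent of $M$. Since $\mathrm{SSE}_u(P)\le|u|^2\,\mathrm{OPT}<6wk$, no group crosses this separation when $M$ is large.

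In this frame, Lemma 1 gives a probe whose score interval $[b,b+s]$ contains the score of a tooth. Call this probe and this tooth *marked*.

*Step 2: Some union $U$ of groups of $P$ consists of the marked probe, the marked tooth, and possibly other whole teeth.* If $w=1$, take the frame.

If $w\ge2$, then $s=\lfloor k/16\rfloor$ and $s^2>2k$. Cut the sorted frame into blocks wherever consecutive scores differ by at least $s$. No probe is cut. Two successive probes are separated by an open score interval of length at least $3s$ that contains only teeth. This interval contains either two consecutive teeth or at most one tooth, and in both cases there is a cut. So each block contains at most one probe and has a feasible partition with $\mathrm{SSE}_u<k/2$.

Suppose a group crosses a cut. Take a maximal run of $p\ge2$ blocks in which all $p-1$ cuts are crossed. This run is a union of groups. A group crossing $t$ cuts has $\mathrm{SSE}_u\ge ts^2/2$, so the run costs at least

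$$(p-1)s^2/2>(p-1)k\ge pk/2.$$

Partitioning its blocks separately would be cheaper, a contradiction. We can therefore take $U$ to be the block of the marked probe.

*Step 3: On $U$, the partition $P$ has $\mathrm{SSE}_u\le3k/16$.* Let site $l^*$ of the probe have score within $1/2$ of the marked tooth. For each $l<l^*$, group $k-1$ records of site $l$ with one record of site $l+1$. Each such group costs less than 1. Group the remaining $k-1$ records of site $l^*$ with the marked tooth, at projected cost less than $k/8$. Make each other site a group. The total is less than $s+k/8\le3k/16$, and $P$ does at least as well.

*Step 4: On $U$, the partition $P$ has $\mathrm{SSE}\ge kR^2/4$.* If $U$ has $N$ sites, it has $Nk-1$ records and at most $N-1$ groups. No site holds more than $k$ records, so a group $G$ contains at least $|G|(|G|-k)/2$ pairs from different sites. If the two sites are on the same line, their scores differ by at least 1. Otherwise their distance is at least $R$. By (1), on $U$ we have

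$$\mathrm{SSE}_u+\frac{\mathrm{SSE}}{R^2}\ \ge\ \sum_G\frac{|G|-k}{2}\ \ge\ \frac{k-1}{2}.$$

Step 3 now gives $\mathrm{SSE}/R^2\ge5k/16-1/2\ge k/4$.

It follows that $\mathrm{SSE}/\mathrm{OPT}\ge R^2/(12w)=wq^2s^2/48\ge q^3s/96$. ∎

## 4. MATCHING UPPER BOUNDS

In this section $u$ is a standard Gaussian vector, $0<\delta<1$, and the data are scaled so that $\mathrm{OPT}=1$. Fix an optimal partition $C_1,\dots,C_g$ as in Result 1, so that $g\le m$. Let $C_i$ have mean $\mu_i$ and error $\sigma_i^2$. Then $\sum_i\sigma_i\le\sqrt m$.

Write $y_i=u\cdot\mu_i$ and $Q_i=Q_i(u)=\mathrm{SSE}_u(C_i)$. Almost surely, distinct means have distinct scores.

### 4.1 Two Tail Estimates

**Lemma 3.** Let $e$ be a unit vector and $Q(u)=\sum_l(u\cdot v_l)^2$, where $\sum_l|v_l|^2=\sigma^2$. Then $\Pr[\sqrt{Q(u)}/|u\cdot e|>t]\le2\sigma/t$ for all $t>0$.

*Proof:* We may assume $t\ge2\sigma$. Write $u=\xi e+v$, where $\xi$ is standard normal and independent of $v\perp e$. The ratio is at most $\sigma+\sqrt{Q(v)}/|\xi|$. We have $\Pr[|\xi|<a]\le a$ and $\mathbb E\sqrt{Q(v)}\le\sigma$. So the probability is at most $\sigma/(t-\sigma)\le2\sigma/t$. ∎

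**Lemma 4.** Let $Z_i\ge0$ be random variables, not necessarily independent, with $\Pr[Z_i>t]\le a_i/t$ for all $t>0$. With probability at least $1-\delta$,

$$\Big(\sum_i Z_i^2\Big)^{1/2}\le\frac2\delta\sum_i a_i.$$

*Proof:* We have $\mathbb E\min(Z_i^2,T^2)=\int_0^T2t\Pr[Z_i>t]\,dt\le2a_iT$. If $\sum Z_i^2>T^2$, the truncated sum is at least $T^2$. By Markov's inequality this has probability at most $2\sum a_i/T$. ∎

### 4.2 Algorithm MHM

**Theorem 4.** With probability at least $1-\delta$, the output of MHM has $\mathrm{SSE}=O(m^3/\delta^2)\cdot\mathrm{OPT}$.

*Proof:* It suffices to exhibit one good contiguous partition. Number the records $x_1,\dots,x_n$ in sorted order, and the optimal groups so that $y_1\le\dots\le y_g$. Let $c(r)$ be the index of the optimal group of $x_r$. Let $\nu(r)$ be the least $j$ minimizing $|u\cdot x_r-y_j|$. Then $\nu$ is nondecreasing. Define

$$J(r)=\{j:\ |y_j-y_{c(r)}|\le2|u\cdot x_r-y_{c(r)}|\},\qquad B=\sum_r\sum_{j\in J(r)}|\mu_j-\mu_{c(r)}|^2.$$

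Each $J(r)$ is an interval of indices containing $c(r)$ and $\nu(r)$. In particular,

$$\Big(\sum_r|x_r-\mu_{\nu(r)}|^2\Big)^{1/2}\le1+\sqrt B. \tag{3}$$

*Step 1: Bounding $B$.* If $\mu_i\ne\mu_j$, at most $4Q_i/(y_i-y_j)^2$ records $x_r\in C_i$ have $j\in J(r)$. Hence $B\le4\sum Z_{ij}^2$, where the sum is over ordered pairs with distinct means and

$$Z_{ij}=\sqrt{Q_i}\;\frac{|\mu_i-\mu_j|}{|y_i-y_j|}.$$

This sum does not depend on how the groups are numbered. For a fixed pair of groups, Lemma 3 gives $\Pr[Z_{ij}>t]\le2\sigma_i/t$. By Lemma 4, with probability at least $1-\delta$,

$$\sqrt B\le8m^{3/2}/\delta. \tag{4}$$

*Step 2: Restoring the group sizes.* Cut the sorted list into consecutive groups $G_1,\dots,G_g$ with $|G_t|=|C_t|$. Let $X'$ be the data with each $x_r$ replaced by $\mu_{\nu(r)}$. We claim that this partition has $\mathrm{SSE}(X')\le6B$.

Call $G_t$ *mixed* if $\nu$ is not constant on it. Other groups have no error in $X'$. A mixed group has error at most $\sum_{r\in G_t}|\mu_{\nu(r)}-\mu_t|^2$.

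To each $r\in G_t$ with $\nu(r)\ne t$ we assign a *witness* $r'$ with $\nu(r),t\in J(r')$, using distinct witnesses within $G_t$. Let $N=|C_1|+\dots+|C_{t-1}|$. The positions in $G_t$ with $\nu(r)<t$ form an initial segment $N+1,N+2,\dots$. Among the first $N+l$ records, at least $l$ have $c\ge t$. We can therefore greedily choose distinct $r'\le r$ with $c(r')\ge t$. These satisfy

$$\nu(r')\le\nu(r)<t\le c(r'),$$

so $J(r')$ contains both $\nu(r)$ and $t$. Positions with $\nu(r)>t$ are treated symmetrically. Their witnesses have $\nu(r')>t$, and so differ from the earlier ones.

Now use

$$|\mu_{\nu(r)}-\mu_t|^2\le2|\mu_{\nu(r)}-\mu_{c(r')}|^2+2|\mu_t-\mu_{c(r')}|^2.$$

The two squares on the right are the terms $(r',\nu(r))$ and $(r',t)$ of $B$. Sum over the mixed groups. A term $(r',j)$ occurs in the second role at most once. It occurs in the first role at most twice, because the positions with $\nu=j$ are consecutive and meet at most two mixed groups. This proves the claim.

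By (2), (3) and (4), the partition has $\sqrt{\mathrm{SSE}}\le1+(1+\sqrt6)\sqrt B\le33m^{3/2}/\delta$. ∎

### 4.3 Algorithm MA

We need the Hardy–Littlewood maximal inequality in the following form. Place weights of total $W$ on a circle with uniform probability measure $|\cdot|$. The points lying in some arc $I$ of positive length and weight at least $\tau|I|$ form a set of measure at most $2W/\tau$.

**Theorem 5.** With probability at least $1-\delta$, the output $P$ of MA has $\mathrm{SSE}=O(m^3\min(k,m)/\delta^2)\cdot\mathrm{OPT}$.

*Proof:* Let $\bar X$ be the data with each record replaced by the mean of its optimal group. By (2), it suffices to bound the error of $P$ on $\bar X$. We prove two bounds and use the smaller.

*The bound $m^4$.* This part follows the approach of [5], which goes back to [7]. Put $Q=\sum Q_i$. Let $\Lambda$ be the maximum of $|\mu_i-\mu_j|/|y_i-y_j|$ over distinct means, or zero if all means coincide. By Result 2, $P$ has $\mathrm{SSE}_u(X)\le Q$. By (2), it has $\mathrm{SSE}_u(\bar X)\le4Q$. By (1), it has $\mathrm{SSE}(\bar X)\le4\Lambda^2Q$. Lemma 3 and a union bound give $\Lambda\sqrt Q\le m^2/\delta$ with probability at least $1-\delta$.

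*The bound $km^3$.* Generate $u$ as $u_1\cos\phi+u_2\sin\phi$, where $u_1,u_2$ are standard Gaussian, $\phi$ is uniform on $[0,\pi)$, and all three are independent. Give $C_i$ the weight

$$\omega_i=\frac1{\sqrt m}+\sqrt m\,\big(Q_i(u_1)+Q_i(u_2)\big).$$

These weights do not depend on $\phi$. They satisfy $\omega_i\ge1/\sqrt m+\sqrt m\,Q_i(u)$ and $\sum_i\mathbb E\,\omega_i\le3\sqrt m$.

*Step 1: Components have short score ranges.* Link two records if they share a group in $P$ or in the optimal partition. Consider a connected component $S$ containing $a$ optimal groups. Let $Q(S)$ and $\omega(S)$ be the sums of their projected errors and of their weights.

The component contains at most $2a$ groups of $P$. By optimality of $P$, their projected errors total at most $Q(S)$. A group with projected error $E$ has score range at most $\sqrt{2E}$. By connectivity and the Cauchy–Schwarz inequality, applied to at most $3a$ groups, the score range of $S$ is at most

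$$\sqrt{12a\,Q(S)}\le2\,\omega(S). \tag{5}$$

*Step 2: Reduction to radii.* For $C_j\subseteq S$, let $r_j$ be the least radius for which the closed ball about $\mu_j$ contains means of $S$ with total weight more than $\omega(S)/2$. Any two of these balls share a mean. If $j^*$ has the least radius in $S$, then $|\mu_j-\mu_{j^*}|\le2r_j$. Every group of $P$ lies in one component, so

$$\mathrm{SSE}(\bar X)\le\sum_j|C_j|(2r_j)^2\le8k\sum_jr_j^2. \tag{6}$$

*Step 3: The tail of $r_j$.* Fix $j$ and $t>0$, and let $F=\{i:|\mu_i-\mu_j|>t\}$. This set is not random. For $i\in F$, let $e_i$ be the unit vector along $\mu_i-\mu_j$, and let $\ell_i$ be the length of $(u_1\cdot e_i,\,u_2\cdot e_i)$. There is a point $\phi_i$ of the circle $\mathbb R/\pi\mathbb Z$, determined by $u_1$ and $u_2$, such that

$$|y_i-y_j|=|\mu_i-\mu_j|\,\ell_i\,|\sin(\phi-\phi_i)|\ge\frac2\pi\,t\,\ell_i\,\mathrm{dist}(\phi,\phi_i). \tag{7}$$

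Split $F$ into $F_0=\{\ell_i\ge1\}$ and $F_h=\{2^{-h}\le\ell_i<2^{1-h}\}$ for $h\ge1$. Let $W_h$ be the weight of $F_h$.

Suppose $r_j>t$, and let $\lambda$ be the weight of the component of $C_j$. By (5) and the definition of $r_j$, the indices $i\in F$ with $|y_i-y_j|\le2\lambda$ have weight at least $\lambda/2$. So for some $h$, those in $F_h$ have weight at least $(\lambda/6)(2/3)^h$. By (7), their points $\phi_i$ lie in an arc about $\phi$ of measure at most $2^{h+1}\lambda/t$. Apply the maximal inequality to each class, with $\tau=t/(12\cdot3^h)$. This gives

$$\Pr[r_j>t\mid u_1,u_2]\le\frac{24}{t}\sum_{h\ge0}3^hW_h.$$

Splitting $u_1$ and $u_2$ into their parts along and orthogonal to $e_i$ shows that

$$\mathbb E[Q_i(u_1)+Q_i(u_2)\mid\ell_i]=\ell_i^2\,Q_i(e_i)+\text{constant}.$$

Hence conditioning on $\ell_i<2^{1-h}$ does not increase the expectation of $\omega_i$. Since $\ell_i^2$ is chi-squared with two degrees of freedom, that event has probability at most $2\cdot4^{-h}$. Thus $\mathbb EW_h\le6\sqrt m\,4^{-h}$, which also holds for $h=0$. Summing the geometric series gives

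$$\Pr[r_j>t]\le576\sqrt m/t.$$

By Lemma 4, $\sum_jr_j^2=O(m^3/\delta^2)$ with probability at least $1-\delta$. Now apply (6). ∎

### 4.4 The Worst-Case Ratios

**Theorem 6.** For all $k\ge2$, $n\ge2k$ and $d\ge2$, with absolute implied constants,

$$\rho_{\mathrm{MA}}(n,k,d)=\Theta\big(m^3\min(k,m)\big),\qquad\rho_{\mathrm{MHM}}(n,k,d)=\Theta(m^3).$$

*Proof:* Theorems 4 and 5 with $\delta=1/2$ give the upper bounds. For $m<91$ the lower bounds follow from $\rho\ge1$. Otherwise, Theorem 1 covers MHM, and also MA when $k<600$. Theorem 3 covers the remaining case. For $d>2$, append zero coordinates to the examples. ∎

The arguments also apply to $K$-means, in which there are at most $K$ groups, of any sizes.

**Theorem 7.** For $K$-means the following hold.

(a) With probability at least $1-\delta$, the best partition that is contiguous along a Gaussian axis is within a factor $O(K^3/\delta^2)$ of optimal.

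(b) For $K=4q+6$ and $q\ge4$, there are planar data on which every contiguous partition, along every axis, loses a factor at least $q^3/64$.

(c) For $K=3q+1$ and $q\ge1$, there are planar data on which, with probability at least $1/2$, every partition that is optimal for the Gaussian scores loses a factor at least $q^4$.

*Proof:* (a) Inequalities (3) and (4) do not use the group sizes, so they hold with $m=K$. Group the records by $\nu$. If the optimum is zero, this partition almost surely has zero error.

(b) Use $Y$ with $k>2R^2$. Apart from the lone records it has $K$ sites, pairwise at least 1 apart, and its optimum is positive and less than $8q$. If the lone record of Lemma 2 is not a group by itself, the error is at least $R^2/2$. If it is, one of the $K$ sites is at distance at least $1/2$ from all of the other group means. The error is then at least $(k-1)/4\ge R^2/2$.

(c) Take the $K+1$ points $(0,l)$ for $0\le l\le q$ and $(q^2,iq)$ for $|i|\le q$. The optimum is $1/2$. With probability $1/2$ the axis is a multiple of $(\alpha,1)$ with $|\alpha|\le1$. For this vector, some point of the second line has its score in $[0,q]$, so the projected optimum is at most $1/8$. Two points of the same line would cost at least $1/2$. Hence some group joins the two lines, and its error is at least $q^4/2$. ∎

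The partition in (a) is a shortest path with at most $K$ arcs, so it can be found in polynomial time. Table 1 collects the results.

**Table 1.** Worst-case SSE ratios in dimension $d\ge2$. For a random axis they hold with constant probability.

| Problem | Axis | Projected arc lengths | Multivariate arc lengths |
|---|---|---|---|
| Microaggregation | best or random | $\Theta(m^3\min(k,m))$ | $\Theta(m^3)$ |
| $K$-means | random | $\Theta(K^4)$, upper bound from [5] | $\Theta(K^3)$ |

## 5. WHEN SORTING LOSES NOTHING

Algorithm MHM remains exact on data that may be far from collinear. Dupin, Nielsen and Talbi [8] study contiguity of optimal medoid clusterings on planar monotone chains. For means with a minimum group size, we obtain a sharp angle condition.

**Theorem 8.** Let $\gamma=(k-1)/(4k-2)$. Suppose the steps $v_i=x_{i+1}-x_i$ of a list of records satisfy $v_i\cdot v_j\ge\gamma|v_i||v_j|$ for all $i,j$. Then some optimal partition is contiguous in the list. For every $k\ge2$, this statement fails in the plane if $\gamma$ is replaced by a smaller number.

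*Proof:* Let $\mathcal C$ be the cone generated by the steps. Any $U,V\in\mathcal C$ satisfy $U\cdot V\ge\gamma|U||V|$, and hence $|U+V|\ge|U|$.

Among optimal partitions with sizes between $k$ and $2k-1$, choose one minimizing the total length of the index ranges of its groups. Suppose that the ranges of groups $A$ and $A'$ overlap. Let their sizes be $a$ and $a'$, and put $N=a+a'$. List $A\cup A'$ in order, with steps $e_j\in\mathcal C$. If $n_j$ of its first $j$ records are in $A$, put $c_j=a'n_j-a(j-n_j)$. Summation by parts gives

$$\mathrm{SSE}(A)+\mathrm{SSE}(A')=\mathrm{SSE}(A\cup A')-\frac{1}{aa'N}\Big|\sum_jc_je_j\Big|^2.$$

Giving $A$ the first $a$ records would replace $c_j$ by $L_j=\min(a'j,\,a(N-j))$. Giving it the last $a$ would replace $c_j$ by $-H_j$, where $H_j=\min(aj,\,a'(N-j))$. We have $-H_j\le c_j\le L_j$. With $\beta=k/(2k-1)$, we also have $L_j\ge\beta H_j$ and $H_j\ge\beta L_j$.

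Let $U=\sum\max(c_j,0)e_j$ and $V=\sum\max(-c_j,0)e_j$. Exchanging $A$ and $A'$ if necessary, assume $|U|\ge|V|$. The vector $\sum L_je_j-(U+\beta V)$ lies in $\mathcal C$. Since $1-\beta=2\gamma$,

$$|U+\beta V|^2-|U-V|^2=2(1+\beta)\big(U\cdot V-\gamma|V|^2\big)\ge0.$$

So $|\sum L_je_j|\ge|\sum c_je_j|$. Giving $A$ the first $a$ records therefore does not increase the SSE. It strictly reduces the total length of the ranges, a contradiction.

For sharpness, take unit vectors $e,e'$ with $e\cdot e'=\gamma'\in[0,\gamma)$. Consider the list $-e,0,\dots,0,e'$ of $3k-1$ records. The best contiguous partition has error $2-1/k-1/(2k-1)$. Putting both end records in one group of size $k$ gives $2-(2-2\gamma')/k$, which is smaller. ∎

Under this condition, for records that are not all equal, sorting along $u=x_n-x_1$ recovers the list up to identical records. Hence MHM with that axis is optimal. Since $\gamma<1/4$, it suffices for every $k$ that all steps lie within $75.5^\circ$ of one another.

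## 6. CONCLUSIONS

On multivariate data projected onto the best axis, the algorithm of Hansen and Mukherjee has worst-case ratio $\Theta(m^3\min(k,m))$. Multivariate arc lengths reduce this to $\Theta(m^3)$, and no method that cuts a single projected order into contiguous groups can do better. For fixed $k$ the loss is thus cubic in the number of records, whereas a factor $O(k^3)$, independent of $n$, is attainable in polynomial time without projection [9]. Our bounds concern the worst case, and we have not optimized their constants. They show that searching for a good axis improves the worst-case guarantee of a random one by only a constant factor.

## REFERENCES

[1] S. L. Hansen and S. Mukherjee, "A polynomial algorithm for optimal univariate microaggregation," *IEEE Trans. Knowledge and Data Engineering*, vol. 15, no. 4, 2003.

[2] F. I. Stamm and M. T. Schaub, "Faster optimal univariate microaggregation," *Trans. Machine Learning Research*, 2024. arXiv:2401.02381.

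[3] A. Oganian and J. Domingo-Ferrer, "On the complexity of optimal microaggregation for statistical disclosure control," *Statistical J. of the UN Economic Commission for Europe*, vol. 18, no. 4, 2001.

[4] J. Domingo-Ferrer and J. M. Mateo-Sanz, "Practical data-oriented microaggregation for statistical disclosure control," *IEEE Trans. Knowledge and Data Engineering*, vol. 14, no. 1, 2002.

[5] M. Charikar, M. Henzinger, L. Hu, M. Vötsch, and E. Waingarten, "Simple, scalable and effective clustering via one-dimensional projections," *NeurIPS*, 2023. arXiv:2310.16752.

[6] J. Domingo-Ferrer, A. Martínez-Ballesté, J. M. Mateo-Sanz, and F. Sebé, "Efficient multivariate data-oriented microaggregation," *VLDB Journal*, vol. 15, no. 4, 2006.

[7] M. B. Cohen, S. Elder, C. Musco, C. Musco, and M. Persu, "Dimensionality reduction for k-means clustering and low rank approximation," *STOC*, 2015.

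[8] N. Dupin, F. Nielsen, and E.-G. Talbi, "k-medoids and p-median clustering are solvable in polynomial time for a 2d Pareto front," arXiv:1806.02098, 2018.

[9] J. Domingo-Ferrer, F. Sebé, and A. Solanas, "A polynomial-time approximation to optimal multivariate microaggregation," *Computers and Mathematics with Applications*, vol. 55, no. 4, 2008.
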